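# Polynomiality of a primal-dual rescaling algorithm for $P_*(\kappa)$ complementarity problems with nonsmooth monotone blocks

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the inclusion $0\in f(x)+T(x)$, where $f$ is a continuous Cartesian $P_*(\kappa)$ mapping on $\mathbb R^n$ and $T$ is a product of arbitrary maximal monotone operators on the same blocks. Given $\kappa$ and a bound $R$ on a solution, a randomized algorithm finds an $\epsilon$-solution with an expected number of generalized resolvent computations, for $f$ and for $T$ separately, that is polynomial in $n$ and $\kappa$ and linear in $\ln(2R/\epsilon)$. No smoothness condition or interior feasible point is needed. If $f$ is affine and the blocks have convex bodies as domains, then bounded evaluation oracles and separation oracles suffice, and the total work is polynomial in the real-number model. This covers complementarity problems whose mapping is a known affine Cartesian $P_*(\kappa)$ mapping plus a continuous blockwise monotone one. For blocks of bounded size the algorithm can be made deterministic.

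## 1 Introduction

Complementarity problems describe optimality conditions, equilibria of games and operating points of nonlinear networks. Two large classes can be solved to accuracy $\epsilon$ with work polynomial in $\ln(1/\epsilon)$. Monotone problems are solved by the ellipsoid method, however irregular the mapping is; see Nemirovski et al. [13]. Linear problems with a $P_*(\kappa)$ matrix, which need not be monotone, are solved by the interior point methods of Kojima et al. [8], with work polynomial in $\kappa$. Luo and Xiu [10] extended the latter result to Cartesian $P_*(\kappa)$ problems over symmetric cones.

For problems that are both nonlinear and nonmonotone, the interior point bounds depend on smoothness. Jansen et al. [7] proved polynomiality of primal-dual affine scaling for mappings with $P_*(\kappa)$ Jacobians. They assumed a condition related to Zhu's scaled Lipschitz condition [18] and to self-concordance [14], and their bound grows linearly with its constant. Peng et al. [15] and Lešaja [9] use conditions of the same kind. The recent advances on the role of $\kappa$ by E.-Nagy and Végh [4] and Ma et al. [11] concern linear problems. Anagnostides et al. [1] extended the ellipsoid method to problems satisfying the Minty condition, but that condition can fail even for a $P$-matrix (Example 5.6).

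In this paper we show that the two classes have a common polynomially solvable generalization. It consists of the mappings

$$F(x)=Mx+q+\big(g_1(x_1),\dots,g_N(x_N)\big),$$

where $x_1,\dots,x_N$ are blocks of variables, $M$ is a known Cartesian $P_*(\kappa)$ matrix, and each $g_j$ is continuous, monotone and accessible only through its values. One block gives all continuous monotone problems. Blocks of size one with $g=0$ give all linear $P_*(\kappa)$ problems. Given bounds on a solution and on the values of $g$, the expected work is polynomial in $n$, $\kappa$, $\ln(1/\epsilon)$ and the logarithms of those bounds (Corollary 5.3). We know of no earlier such bound for this class. It is a nonmonotone counterpart of the theorem of Hochbaum and Shanthikumar [6] on separable convex optimization.

The result follows from Theorem 4.6, which allows set-valued blocks and any continuous Cartesian $P_*(\kappa)$ mapping $f$ in place of $Mx+q$. That theorem counts resolvent computations for $f$ and for the blocks.

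The main difficulty is that, without monotonicity, an evaluation of $F$ gives no evident halfspace containing the solution. We obtain linear cuts from *pairs* of rough solutions. Two solutions of a column sufficient linear problem are complementary to each other [3]. A quantitative form of this fact gives, for each rough solution, an approximate quadratic equation for the exact solution in every block. The difference of two such equations is linear. After $O(n\ln(2n(1+\kappa)))$ cuts we change the primal-dual scaling, so that rough solutions in the new coordinates carry more information.

Alternating a rough solver with a rescaling is the scheme of Chubanov's algorithm for linear feasibility [2]. We also use Minty's parametrization [12], Steklov averaging (see [5]), and a standard determinant count for cutting planes.

The polynomial that we obtain has large degree, and no practical efficiency is claimed. We count real-number operations and do not analyze bit complexity. For nonlinear $f$ we do not bound the cost of a resolvent, so the smooth class of [7] is not contained in our evaluation result.

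Section 2 states the problem and the model of computation. Section 3 introduces the scalings. Section 4 develops the algorithm and proves its polynomiality. Section 5 replaces resolvents by evaluations and gives examples.

## 2 Problem statement

Let $\mathbb R^n=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_N}$. Subscripts $i$ and $j$ refer to blocks. We consider the problem

$$(GE)\qquad \text{Find } x\in\mathbb R^n \text{ such that } 0\in f(x)+T(x),$$

where $T(x)=T_1(x_1)\times\dots\times T_N(x_N)$. If $T_j$ is the sum of $g_j$ and the normal cone of $\mathbb R^{n_j}_+$, this is the complementarity problem for $f+g$.

Norms are Euclidean or spectral. We write $t^+=\max\{t,0\}$, $t^-=\max\{-t,0\}$, and

$$\chi=\sqrt{1+4\kappa}.$$

**Definition 2.1** *Let $\kappa\ge0$. A mapping $f:\mathbb R^n\to\mathbb R^n$ is Cartesian $P_*(\kappa)$ if, for all $x,y$, the numbers $a_j=(x_j-y_j)^T(f_j(x)-f_j(y))$ satisfy*

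$$\sum_j a_j^-\le\chi^2\sum_j a_j^+ .$$

*A matrix $M$ is Cartesian $P_*(\kappa)$ if $x\mapsto Mx$ is.*

For blocks of size one this is the usual $P_*(\kappa)$ property. The following assumptions hold throughout.

**Condition 2.2** *The mapping $f$ is continuous and Cartesian $P_*(\kappa)$, and every $T_j$ is maximal monotone. Problem $(GE)$ has a solution $x^\circ$ with $\|(x^\circ,f(x^\circ))\|\le R$. The numbers $\kappa\ge0$ and $R\ge1$ are known.*

For $z=(x,s)\in\mathbb R^{2n}$ put $z_j=(x_j,s_j)$ and $Q_j(z)=x_j^Ts_j$. Define

$$\mathcal W=\{(x,-f(x)):x\in\mathbb R^n\},\qquad \Gamma_j=\{(x_j,s_j):s_j\in T_j(x_j)\},\qquad \Gamma=\prod_j\Gamma_j .$$

Solutions of $(GE)$ correspond to points of $\mathcal W\cap\Gamma$. For $0<\epsilon\le1$, we call $x$ an *$\epsilon$-solution* if

$$\operatorname{dist}\big((x,-f(x)),\Gamma\big)\le\epsilon .$$

A matrix $H$, symmetric or not, is called positive definite if $x^THx>0$ for all $x\neq0$. The algorithm accesses the problem through two kinds of generalized resolvent.

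- An *$f$-solve* finds $x$ with $f(x)+Hx=b$, given $b$ and a block diagonal positive definite $H$. For affine $f$ this is a linear system.
- A *$T$-solve* finds $x_j$ with $b\in T_j(x_j)+Hx_j$, given $j$, $b$ and a positive definite $H$. This is a strongly monotone problem in one block.

An *operation* is a real arithmetic operation, a comparison, a square root, or the drawing of a uniform random number. A spectral decomposition of a symmetric matrix of order $d$ is counted as $O(d^3)$ operations.

## 3 Primal-dual scalings and their properties

The $P_*(\kappa)$ property will be used only through the following lemma.

**Lemma 3.1** *Let $\Delta$ be a difference of two points of $\mathcal W$. Suppose that $Q_j(\Delta)\ge\alpha_j-\beta_j$ with $\alpha_j,\beta_j\ge0$ for all $j$. Then*

$$\sum_j\alpha_j\le\chi^2\sum_j\beta_j,\qquad \max_j|Q_j(\Delta)|\le\chi^2\sum_j\beta_j .$$

**Proof:** Definition 2.1 gives $\sum Q_j(\Delta)^+\le\chi^2\sum Q_j(\Delta)^-$, and we have $Q_j(\Delta)^-\le\beta_j$. This proves the second inequality. It also gives $\sum Q_j(\Delta)\le(\chi^2-1)\sum\beta_j$, which implies the first. ∎

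**Definition 3.2** *A scaling of size $\rho>0$ is a family of invertible affine changes of coordinates $z_j\mapsto\zeta_j=(u_j,w_j)\in\mathbb R^{n_j}\times\mathbb R^{n_j}$ such that every difference $\Delta$ of two points satisfies*

$$Q_j(\Delta)=\rho^2\,\bar Q_j(\Delta),\qquad \bar Q_j(\Delta):=\|\Delta u_j\|^2-\|\Delta w_j\|^2 .$$

An example is

$$u=\frac{x+s}{2\rho},\qquad w=\frac{x-s}{2\rho}, \tag{1}$$

for which $\|z\|=\sqrt2\,\rho\|\zeta\|$. One may also first apply the diagonal scaling $(x,s)\mapsto(D^{-1}x,Ds)$ of interior point methods.

The size is common to all blocks, so Lemma 3.1 also holds with $\bar Q_j$ in place of $Q_j$. We write $J(u,w)=(u,-w)$. In scaled coordinates, $\bar Q_j(\Delta)=\Delta_j^TJ\Delta_j$.

**Lemma 3.3** *Fix a scaling and $0<\theta\le1$. If a difference of two points of $\mathcal W$ satisfies $\|\Delta w_j\|\le(1-\theta)\|\Delta u_j\|+e_j$ for all $j$, where $e\in\mathbb R^N_+$, then*

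$$\|\Delta u\|\le\frac{\chi}{\theta}\|e\|.$$

*In particular, $\|\Delta u\|\le\chi\|\Delta w\|$ for every such difference.*

**Proof:** By convexity of the square, $\|\Delta w_j\|^2\le(1-\theta)\|\Delta u_j\|^2+e_j^2/\theta$. Hence $\bar Q_j(\Delta)\ge\theta\|\Delta u_j\|^2-e_j^2/\theta$, and Lemma 3.1 applies. For the last assertion take $\theta=1$ and $e_j=\|\Delta w_j\|$. ∎

An $n_j$-dimensional affine subspace of $\mathbb R^{2n_j}$ is a *positive flat* if $Q_j$ is positive definite on its direction space, and a *negative flat* if $Q_j$ is negative definite there. Such a direction space contains no nonzero vector with $x_j=0$. Thus positive flats have the form $s_j=Hx_j-b$ and negative flats have the form $s_j=b-Hx_j$, with $H$ positive definite.

A *block contraction with gap $\theta\in(0,1]$* is a mapping $S(u)=(S_1(u_1),\dots,S_N(u_N))$ on $\mathbb R^n$ in which each $S_j$ has Lipschitz constant at most $1-\theta$.

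**Lemma 3.4** *The following hold in every scaling.*

(i) *A product of positive flats meets $\mathcal W$ in exactly one point, which is found by one $f$-solve.*

(ii) *A negative flat meets $\Gamma_j$ in exactly one point, which is found by one $T$-solve. Consequently $\Gamma_j$ is the graph $w_j=\Phi_j(u_j)$ of a nonexpansive mapping on $\mathbb R^{n_j}$, and each value of $\Phi_j$ costs one $T$-solve.*

(iii) *For every block contraction $S$, exactly one point of $\mathcal W$ satisfies $w=S(u)$.*

**Proof:** A continuous mapping $\Psi:\mathbb R^n\to\mathbb R^n$ satisfying $\|x-y\|\le C\|\Psi(x)-\Psi(y)\|$ is bijective. Indeed, it is injective, its image is closed, and its image is open by invariance of domain.

(i) Let $\Psi(x)=f(x)+Hx$, where $x^THx\ge\mu\|x\|^2$ with $\mu>0$. If two values of $\Psi$ differ by $\Delta b$, the corresponding points of $\mathcal W$ differ by $\Delta=(\Delta x,H\Delta x-\Delta b)$. Then

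$$Q_j(\Delta)\ge\frac\mu2\|\Delta x_j\|^2-\frac1{2\mu}\|\Delta b_j\|^2 .$$

Lemma 3.1 gives $\|\Delta x\|\le\chi\|\Delta b\|/\mu$, so $\Psi$ is bijective.

(ii) The operator $T_j+H$ is maximal and strongly monotone, so it takes every value at exactly one point [12, 16]. The sets on which $u_j$ is constant are negative flats. Monotonicity of $T_j$ says that $\|\Delta w_j\|\le\|\Delta u_j\|$ on $\Gamma_j$.

(iii) By (i) and Lemma 3.3, $\mathcal W$ is the graph $u=A(w)$ of a Lipschitz mapping on $\mathbb R^n$. Let $\theta$ be the gap of $S$. If two values of $\Psi(w)=w-S(A(w))$ differ by $\Delta b$, Lemma 3.3 gives $\|\Delta w\|\le(1+\chi/\theta)\|\Delta b\|$. Thus $\Psi$ is bijective. ∎

## 4 The primal-dual rescaling algorithm

### 4.1 Probes and cuts

Fix a point $z^*\in\mathcal W\cap\Gamma$, unknown to the algorithm. A scaling *localizes* $z^*$ if the coordinates $\zeta^*=(u^*,w^*)$ of this point satisfy

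$$\|\zeta_j^*\|\le1\qquad(j=1,\dots,N).$$

In Sections 4.1–4.3 we are given such a scaling and work in its coordinates. The aim is to find a localizing scaling of half the size. We use the parameters

$$\ell=\log_2(2n\chi),\qquad \eta=\frac1{2^{11}n\ell},\qquad K=\frac{12\chi^2N}{\eta},\qquad \tau=\frac{\eta}{3\chi^2K^2}. \tag{2}$$

These parameters and their reciprocals are bounded by $(2n\chi)^{O(1)}$. They do not depend on $\epsilon$ or on the scaling.

Let $y=(y^u,y^w)\in\mathbb R^{2n}$ be supported on one block, with $\|y\|\le K$. With $\Phi=(\Phi_1,\dots,\Phi_N)$, define

$$S(u)=\frac{\Phi\big((1-\tau)u+\tau y^u\big)+\tau y^w}{1+\tau}. \tag{3}$$

This is a block contraction with gap $\tau$.

**Definition 4.1** *A probe for $y$ is a point $p=(u,w)\in\mathcal W$ with $\|w-S(u)\|\le2\tau/3$.*

A probe is a rough solution that has been pulled in the direction $y$. It reaches almost as far in that direction as $\zeta^*$ does, and it is almost complementary to $\zeta^*$ in every block.

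**Lemma 4.2** *Every probe $p$ for $y$ satisfies*

(i) $y^T(\zeta^*-p)\le\eta K/2$,

(ii) $\|p-\zeta^*\|\le3\chi K$,

(iii) $|\bar Q_j(p-\zeta^*)|\le\eta$ *for all $j$.*

**Proof:** Let $y'$ be obtained from $y$ by adding $(1+\tau)(w-S(u))/\tau$ to $y^w$. Since $\tau\le1/6$, we have $\|y'-y\|\le1$. Put $r=p-y'$. By (3), the point

$$p-\tau Jr=\big((1-\tau)u+\tau y^u,\ (1+\tau)S(u)-\tau y^w\big)$$

lies in $\Gamma$. Put $\Delta=p-\zeta^*$. Monotonicity gives $\bar Q_j(\Delta-\tau Jr)\ge0$, and hence

$$\bar Q_j(\Delta)\ge2\tau\Delta_j^Tr_j-\tau^2\|r_j\|^2 .$$

Write $r=\Delta+\tilde\zeta-y$, where $\tilde\zeta=\zeta^*+y-y'$ has norm at most $2\sqrt N$. We have

$$2\Delta_j^T\tilde\zeta_j\ge-\tfrac12\|\Delta_j\|^2-2\|\tilde\zeta_j\|^2,\qquad \tau\|r_j\|^2\le\tfrac12\|\Delta_j\|^2+\tfrac12\|\tilde\zeta_j\|^2+3\tau\|y_j\|^2 .$$

It follows that

$$\frac{\bar Q_j(\Delta)}\tau\ge\|\Delta_j\|^2-2y_j^T\Delta_j-\beta_j,\qquad \beta_j:=\tfrac52\|\tilde\zeta_j\|^2+3\tau\|y_j\|^2, \tag{4}$$

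where $\sum\beta_j\le10N+3\tau K^2\le11N$.

Assertion (i) is trivial if $y^T\Delta\ge0$. Otherwise all the terms $-2y_j^T\Delta_j$ are nonnegative, because $y$ is supported on one block. Lemma 3.1 then gives $-2y^T\Delta\le11\chi^2N\le\eta K$.

Next, (4) implies

$$\frac{\bar Q_j(\Delta)}\tau\ge\tfrac12\|\Delta_j\|^2-\big(\beta_j+2\|y_j\|^2\big).$$

The subtracted terms sum to at most $11N+2K^2\le3K^2$. Lemma 3.1 gives $\|\Delta\|^2\le6\chi^2K^2$ and $|\bar Q_j(\Delta)|\le3\tau\chi^2K^2=\eta$. ∎

Two opposite probes yield a linear cut.

**Lemma 4.3** *Let $a\in\mathbb R^{2n_i}$ with $\|a\|\le1$. Let $p^+$ and $p^-$ be probes for the vectors $Ka$ and $-Ka$, placed in block $i$. Define*

$$d=p_i^+-p_i^-,\qquad \bar p=\frac{p_i^++p_i^-}2,\qquad c=\begin{cases}a/\eta&\text{if }a^Td\le\eta,\\ Jd/\eta&\text{if }a^Td>\eta.\end{cases}$$

*Then*

$$|c^T(\zeta_i^*-\bar p)|\le1,\qquad \|c\|\le C:=6\chi K/\eta .$$

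**Proof:** Lemma 4.2(i), applied to both probes, gives $|a^T(\zeta_i^*-\bar p)|\le(\eta+a^Td)/2$. This proves the first inequality when $a^Td\le\eta$. In the other case we use

$$\bar Q_i(p^+-\zeta^*)-\bar Q_i(p^--\zeta^*)=2(Jd)^T(\bar p-\zeta_i^*).$$

By Lemma 4.2(iii), the left side has absolute value at most $2\eta$. The bound on $\|c\|$ follows from Lemma 4.2(ii). ∎

### 4.2 Computing a probe

A probe requires only inverse polynomial accuracy. We can therefore smooth $S$ at a fixed width and use damped Newton steps. Averaging preserves the property of being a block contraction, so Lemma 3.3 controls every step.

**Lemma 4.4** *A probe can be computed with an expected number $(2n\chi)^{O(1)}$ of $f$-solves, values of $\Phi$ and operations. The output is always a probe. This remains true if each value of $\Phi$ has an error of norm at most*

$$\omega=\frac{\tau^2}{128\,n\chi}.$$

*There is also a deterministic procedure with the bound $(2n\chi)^{O(\max_jn_j)}$.*

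**Proof:** Let $\sigma=\tau/(8\sqrt n)$, let $\xi$ be uniform on $[-1,1]^n$, and put

$$S_\sigma(u)=\mathbb E\,S(u+\sigma\xi).$$

This is a block contraction with gap $\tau$, and $\|S_\sigma(u)-S(u)\|\le\tau/8$. Column $l$ of its Jacobian is

$$\mathbb E\,\frac{S(u+\sigma\xi^{l,+})-S(u+\sigma\xi^{l,-})}{2\sigma}, \tag{5}$$

where $\xi^{l,\pm}$ is $\xi$ with entry $l$ replaced by $\pm1$. Each column has Lipschitz constant at most $1/\sigma$. Hence $\nabla S_\sigma$ has Lipschitz constant at most $\sqrt n/\sigma$.

*The iteration.* Start at the point $(u^0,0)\in\mathcal W$. Lemma 3.3 gives $\|u^0-u^*\|\le\chi\sqrt N$. Since $\Phi(u^*)=w^*$,

$$\|S(u^*)\|\le\|w^*\|+\tau(\|u^*\|+2K)\le3\sqrt N .$$

Thus the residual $e=w-S_\sigma(u)$ initially has norm at most $5\chi\sqrt N$.

Let $\mathcal B$ be the convex set of block diagonal matrices of norm at most $1-\tau$. Suppose that at the current point $(u,w)\in\mathcal W$ we have a vector $\tilde e$ and a matrix $B\in\mathcal B$ with

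$$\|\tilde e-e\|\le\frac\tau{32},\qquad\|B-\nabla S_\sigma(u)\|\le\frac\tau{8\chi}. \tag{6}$$

If $\|\tilde e\|\le\tau/4$ we stop, and then $\|w-S(u)\|\le13\tau/32$. Otherwise we move to the point of $\mathcal W$ determined by

$$\Delta w=B\Delta u-h\frac{\tilde e}{\|\tilde e\|},\qquad h=\frac{\tau^3}{32\,n\chi^2}. \tag{7}$$

Equation (7) defines a product of positive flats, so the step costs one $f$-solve. By Lemma 3.3, $\|\Delta u\|\le\chi h/\tau$.

Put $t=h/\|\tilde e\|\le1$. Then

$$\|e-t\tilde e\|\le(1-t)\|e\|+\frac{t\tau}{32}\le\|e\|-t\Big(\|\tilde e\|-\frac\tau{16}\Big)\le\|e\|-\frac{3h}4 .$$

The new residual differs from $e-t\tilde e$ by at most

$$\frac\tau{8\chi}\|\Delta u\|+\frac{\sqrt n}{2\sigma}\|\Delta u\|^2\le\frac h8+\frac h8 .$$

Each step therefore reduces $\|e\|$ by at least $h/2$. If (6) holds throughout, we stop within $I_{\max}=\lceil10\chi\sqrt N/h\rceil$ steps.

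*The estimates.* Replace the expectations in $S_\sigma$ and (5) by means over $\nu$ fresh samples. The mean square error is at most $\tau^2/(64\nu)$ for the value, and at most $n/\nu$ for the Jacobian in the Frobenius norm. By Markov's inequality, these errors are at most $\tau/64$ and $\tau/(16\chi)$, respectively, except with probability at most $320n\chi^2/(\tau^2\nu)$.

Errors in the values of $\Phi$ add at most $\omega\le\tau/64$ and $\sqrt n\,\omega/\sigma=\tau/(16\chi)$. We obtain $B$ by projecting the estimated Jacobian onto $\mathcal B$ in the Frobenius norm, that is, by truncating the singular values of its diagonal blocks. This does not increase the error. With

$$\nu=\big\lceil640\,n\chi^2(I_{\max}+1)/\tau^2\big\rceil,$$

all estimates in a run satisfy (6) with probability at least $1/2$.

*Verification.* End each run after at most $I_{\max}$ steps. Accept its last point if the computed value of $\|w-S(u)\|$ is at most $\tau/2$, and otherwise restart. An accepted point is a probe because $\tau/2+\omega\le2\tau/3$. A run satisfying (6) is accepted because $13\tau/32+\omega\le\tau/2$. The expected number of runs is at most two.

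*The deterministic procedure.* Divide $[-1,1]$ into $\lceil16n\chi/\tau\rceil$ equal intervals, and round each entry of $\xi$ to the midpoint of its interval. This changes each value of $S$ by at most $\omega$, which fits within the allowance for sampling errors. Since $S_j$ depends only on block $j$, its rounded expectations are sums of at most $\lceil16n\chi/\tau\rceil^{n_j}$ terms. ∎

### 4.3 The rescaling step

For each block $i$ we collect cuts $(c^1,\bar p^1),\dots,(c^m,\bar p^m)$, starting with $m=0$, and maintain the matrix

$$G=I+\sum_{l=1}^mc^l(c^l)^T$$

of order $2n_i$. Consider the generalized eigenvalue problem

$$Jv=\lambda Gv,\qquad v^TGv=1. \tag{8}$$

If some eigenvalue satisfies $|\lambda|>\eta$, we add the cut of Lemma 4.3 for $a=Jv$. This is allowed because $G\succeq I$ implies $\|a\|\le1$.

Otherwise the block is finished. Let $V$ be a matrix of eigenvectors with $V^TGV=I$ and $V^TJV=\Lambda$ diagonal. By the law of inertia, $\Lambda$ has $n_i$ positive and $n_i$ negative entries; we list the positive ones first. Define

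$$L_i=2|\Lambda|^{1/2}V^{-1},\qquad \bar\zeta_i=\arg\min_\zeta\psi(\zeta),\qquad \psi(\zeta)=\|\zeta\|^2+\sum_{l=1}^m\big((c^l)^T(\zeta-\bar p^l)\big)^2. \tag{9}$$

When all blocks are finished, we pass to the coordinates $\zeta_i'=L_i(\zeta_i-\bar\zeta_i)$.

**Lemma 4.5** *Block $i$ is finished after at most $252\,n_i\ell$ cuts. The new coordinates form a scaling of half the previous size, and this scaling localizes $z^*$. Moreover, $\|L_i\|$, $\|L_i^{-1}\|$ and $\|\bar\zeta_i\|$ are at most $(2n\chi)^{O(1)}$.*

**Proof:** In the first case of Lemma 4.3, $|c^Tv|=|\lambda|/\eta>1$. In the second, $c^Tv=a^Td/\eta>1$. Hence $c^TG^{-1}c\ge(c^Tv)^2>1$, so each cut at least doubles $\det G$.

After $m$ cuts, put $t=m/(2n_i)$. The arithmetic-geometric mean inequality gives

$$2^t\le(\det G)^{1/(2n_i)}\le1+tC^2 .$$

By (2),

$$C=\frac{72\chi^3N}{\eta^2}\le2^{29}(n\chi)^3\ell^2\le2^{31\ell}.$$

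If $t\ge4$, then $t\le2^{t/2}$, so $2^{t/2}\le2C^2$. Thus $t\le126\ell$ in all cases, which proves the first assertion.

We have $L_i^TJL_i=4V^{-T}\Lambda V^{-1}=4J$. Therefore the new coordinates form a scaling of half the size.

By localization and Lemma 4.3, $\psi(\zeta_i^*)\le m+1$. Also,

$$\psi(\zeta)=\psi(\bar\zeta_i)+(\zeta-\bar\zeta_i)^TG(\zeta-\bar\zeta_i).$$

All eigenvalues in (8) now have absolute value at most $\eta$. Consequently

$$\|L_i(\zeta_i^*-\bar\zeta_i)\|^2\le4\eta\,(\zeta_i^*-\bar\zeta_i)^TG(\zeta_i^*-\bar\zeta_i)\le4\eta(m+1)\le\frac{4\cdot253}{2^{11}}<1 .$$

Finally, $\|\bar\zeta_i\|^2\le m+1$, $\|L_i\|^2\le4\|G\|\le4(1+mC^2)$, and $L_i^{-1}=JL_i^TJ/4$. ∎

### 4.4 Polynomial convergence

A localizing scaling of small size controls the forms $Q_j$, but not yet Euclidean distances. To control those we regularize $\Gamma$ once, at the start. Put

$$\rho_0=3\chi R,\qquad \alpha=\frac\epsilon{12\chi R},\qquad k=\left\lceil\log_2\frac{16\chi\rho_0\sqrt N}{\epsilon\sqrt\alpha}\right\rceil. \tag{10}$$

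In the scaling (1) of size $\rho_0$, define

$$\Gamma^\alpha=\{(u,(1-\alpha)w):(u,w)\in\Gamma\}.$$

Each block of $\Gamma^\alpha$ is the graph of an everywhere defined contraction, and hence is maximal monotone [12]. The mapping $(u,w)\mapsto(u,w/(1-\alpha))$ sends $\Gamma^\alpha$ to $\Gamma$. It does not increase $Q_j$, so it sends negative flats to negative flats. Thus a solve for a block of $\Gamma^\alpha$ costs one $T$-solve.

The algorithm in Figure 1 applies Sections 4.1–4.3 with $\Gamma^\alpha$ in place of $\Gamma$.

```
Input
   κ, R: the bounds in Condition 2.2;  ε: the accuracy;
Parameters
   η, K, τ from (2);  ρ₀, α, k from (10);
begin
   take the scaling (1) of size ρ₀;
   repeat k times
      for i = 1, ..., N do
         G := I;
         while (8) has a solution with |λ| > η do
            compute probes for ±KJv in block i;
            form the cut of Lemma 4.3 and set G := G + ccᵀ;
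         end
         compute the change of coordinates (9);
      end
      change the coordinates in all blocks;
   end
   let (x̃, s̃) be the point of Γ^α with u = 0;
   return the solution x of x + f(x) = x̃ − s̃;
end.
```

Figure 1: Primal-dual rescaling algorithm.

**Theorem 4.6** *Suppose that Condition 2.2 holds, and let $0<\epsilon\le1$. The algorithm returns an $\epsilon$-solution $x$ of $(GE)$ with $\|x\|\le3\chi R+1$ after*

$$\mathcal O\Big(n\ln(2n\chi)\ln\frac{2n\chi R}{\epsilon}\Big)$$

*probes. The expected total number of $f$-solves, $T$-solves and operations is at most*

$$(2n\chi)^{O(1)}\ln\frac{2R}\epsilon ,$$

*with an absolute constant in the exponent. The deterministic version satisfies the same bound with exponent $O(\max_jn_j)$.*

**Proof:** By Lemma 3.4(iii), $\mathcal W\cap\Gamma^\alpha$ consists of one point $z^*$. Let $z^\circ=(x^\circ,-f(x^\circ))$. In the initial scaling, $\Delta=z^*-z^\circ$ satisfies

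$$\|\Delta w_j\|\le(1-\alpha)\|\Delta u_j\|+\alpha\|w_j^\circ\| .$$

Lemma 3.3 gives $\|\Delta u\|\le\chi\|w^\circ\|$, and hence also $\|\Delta w\|\le\chi\|w^\circ\|$. Therefore

$$\|z^*\|\le(1+\sqrt2\chi)R\le3\chi R,\qquad \operatorname{dist}(z^*,\Gamma)\le\frac{\alpha}{1-\alpha}\|z^*\|\le\frac\epsilon2. \tag{11}$$

In particular, the initial scaling localizes $z^*$. By Lemma 4.5, the final scaling localizes $z^*$ and has size $\rho=2^{-k}\rho_0$.

For a difference $\Delta$ of two points of $\Gamma^\alpha$, the initial coordinates satisfy $\|\Delta w_j\|\le(1-\alpha)\|\Delta u_j\|$. In terms of the original norm this gives

$$Q_j(\Delta)\ge\alpha\rho_0^2\|\Delta u_j\|^2\ge\frac\alpha4\|\Delta z_j\|^2. \tag{12}$$

The point $\tilde z=(\tilde x,\tilde s)\in\Gamma^\alpha$ has $u=0$ in the final scaling. Computing in that scaling, we find $Q_j(\tilde z-z^*)\le\rho^2\|u_j^*\|^2\le\rho^2$. By (12) and (10),

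$$\|\tilde z-z^*\|\le2\rho\sqrt{N/\alpha}\le\frac\epsilon{8\chi}.$$

For use in Section 5, we allow a further error of $\epsilon/(8\chi)$ in the computed $\tilde z$.

The returned point $z=(x,-f(x))\in\mathcal W$ has the same initial $w$-coordinate as the computed $\tilde z$. The last assertion of Lemma 3.3 gives

$$\|z-z^*\|\le\sqrt{1+\chi^2}\,\frac\epsilon{4\chi}\le\frac\epsilon2 .$$

Together with (11), this shows that $x$ is an $\epsilon$-solution with the stated norm.

There are $k=\mathcal O(\ln(2n\chi R/\epsilon))$ rescalings, and each uses at most $504\,n\ell$ probes. Lemma 4.4 gives the remaining bounds. ∎

## 5 Affine mappings with blocks given by evaluations

We now take $f(x)=Mx+q$, with $M$ and $q$ known. Every $f$-solve is then a linear system. The $T$-solves can be carried out approximately under the following assumption.

**Condition 5.1** *There are known numbers $0<r\le1$ and $D,U\ge1$ with the following properties. The closure $X_j$ of the domain of $T_j$ contains a ball of radius $r$ and lies in the ball of radius $D$ about the origin. For $x_j\in\operatorname{int}X_j$, an oracle returns an element of $T_j(x_j)$ of norm at most $U$. For any other $x_j$, it returns a hyperplane separating $x_j$ from $\operatorname{int}X_j$.*

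Under this condition a solution exists, by Brouwer's theorem applied to $x\mapsto(I+T)^{-1}(x-f(x))$. One may take $R=\sqrt N D(1+\|M\|)+\|q\|$.

We use the ellipsoid method with certificates of Nemirovski et al. [13] in the following form. Let $X\subset\mathbb R^d$ be a convex body with a separation oracle and radii $r,D$ as above. Let $\varphi$ be a vector field on $\operatorname{int}X$, given by an oracle, with $\|\varphi\|\le U'$. For $\delta>0$, the method finds points $x^t\in\operatorname{int}X$ and convex weights $\pi_t$ such that

$$\sum_t\pi_t\,\varphi(x^t)^T(x^t-y)\le\delta\qquad\text{for all }y\in X. \tag{13}$$

Its numbers of oracle calls and operations are polynomial in $d$, $\ln(2D/r)$ and $\ln(2+DU'/\delta)$.

**Theorem 5.2** *Let $f(x)=Mx+q$ be given, and suppose that Conditions 2.2 and 5.1 hold. An $\epsilon$-solution with $\|x\|\le3\chi R+1$ can be found with an expected number of oracle calls and operations polynomial in*

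$$n,\qquad\kappa,\qquad\ln\frac{2RDU}{r\epsilon}.$$

*If the block sizes are bounded by a constant, there is a deterministic algorithm with such a bound.*

**Proof:** By Lemma 4.4 and the proof of Theorem 4.6, it suffices to compute the values of $\Phi$ to accuracy $\omega$ and the final point $\tilde z$ to accuracy $\epsilon/(8\chi)$. We first bound the data of the corresponding $T$-solves.

Consider the affine mapping that sends $\Gamma_j$, in the original coordinates, to $\Gamma_j^\alpha$, in the current coordinates. Let $\Theta\ge1$ bound the linear and constant parts of this mapping and of its inverse. By Lemma 4.5 we may take

$$\ln\Theta=\mathcal O\big(k\ell+\ln(2\chi R)\big).$$

A value $\Phi_j(u_j)$ is obtained by intersecting $\Gamma_j$ with a negative flat $s_j=b-Hx_j$. Every direction $\Delta$ of this flat is mapped to a direction with $\Delta u_j=0$. Hence

$$Q_j(\Delta)\le-\rho^2\|\Delta w_j\|^2\le-\mu\|\Delta\|^2,\qquad\mu=(\rho/\Theta)^2,$$

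where $\rho\ge2^{-k}$ is the current size. In other words,

$$x^THx\ge\mu\big(\|x\|^2+\|Hx\|^2\big),$$

which also gives $\|H\|\le1/\mu$.

All arguments of $\Phi$ have norm at most $(2n\chi)^{O(1)}$. This holds even in unsuccessful runs, since $\|\Delta u\|\le\chi h/\tau$ in (7) for every $B\in\mathcal B$. The flat contains a point of norm at most $\Theta(1+\|u_j\|)$, so $\|b\|\le(1+1/\mu)\Theta(2n\chi)^{O(1)}$.

Apply (13) on $X_j$, with $\varphi(x)$ equal to the oracle value plus $Hx-b$. Let $x^\sharp\in X_j$ be the exact result of the $T$-solve. Monotonicity gives

$$\varphi(x^t)^T(x^t-x^\sharp)\ge\mu\|x^t-x^\sharp\|^2 .$$

Thus $\bar x=\sum\pi_tx^t$ satisfies $\|\bar x-x^\sharp\|^2\le\delta/\mu$. The point $(\bar x,b-H\bar x)$ is within $(1+1/\mu)\sqrt{\delta/\mu}$ of the required intersection. Passing to scaled coordinates multiplies the error by at most $\Theta$.

Both accuracy requirements are therefore met with $\ln(1/\delta)$ polynomial in $\ln(2n\chi R/\epsilon)$. We may take $U'=U+D/\mu+\|b\|$. Each approximate $T$-solve has polynomial cost, and the result follows from Theorem 4.6. ∎

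We can now return to complementarity problems.

**Corollary 5.3** *Let $F(x)=Mx+q+(g_1(x_1),\dots,g_N(x_N))$. Suppose that $M$, $q$ and $\kappa$ are given, that $M$ is Cartesian $P_*(\kappa)$, and that each $g_j$ is continuous and monotone on $\mathbb R^{n_j}_+$. Suppose that the problem*

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0 \tag{14}$$

*has a solution $x^\circ$ with $\|(x^\circ,Mx^\circ+q)\|\le R$, and that $\|g_j\|\le U$ on $[0,3\chi R+3]^{n_j}$, where $R,U\ge1$ are known. Let $0<\epsilon\le1$.*

*Then one can find a point within distance $\epsilon$ of an exact solution of (14) with $q$ replaced by some $q'$ satisfying $\|q'-q\|\le(1+\|M\|)\epsilon$. The expected number of evaluations of the $g_j$ and of operations is polynomial in $n$, $\kappa$ and $\ln(2RU/\epsilon)$. For bounded block sizes this can be done deterministically.*

**Proof:** Let $X_j=[0,3\chi R+3]^{n_j}$, and let $T_j$ be the sum of $g_j$ and the normal cone of $X_j$. This operator is maximal monotone [16], and $x^\circ$ solves the resulting problem $(GE)$.

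Theorem 5.2 gives $x$ such that $(x,-Mx-q)$ is within $\epsilon$ of some $(\hat x,\hat s)\in\Gamma$. Since $\|\hat x\|\le3\chi R+2$, no upper bound is active at $\hat x$. Thus $\hat s=g(\hat x)-\hat y$, where $\hat y\ge0$ and $\hat x^T\hat y=0$.

Put $q'=-M\hat x-\hat s$. Then $M\hat x+q'+g(\hat x)=\hat y$, so $\hat x$ solves the perturbed problem. Moreover,

$$\|q'-q\|\le\|M(\hat x-x)\|+\|\hat s+Mx+q\|\le(1+\|M\|)\epsilon .$$

This completes the proof. ∎

**Remark 5.4** Suppose in addition that $g$ has Lipschitz constant $L_g$ on the box. The nonnegative part $x^+$ of the output is within $\epsilon$ of $\hat x$, and $\min(\hat x,\hat y)=0$. Hence

$$\|\min(x^+,F(x^+))\|\le(2+2\|M\|+L_g)\,\epsilon .$$

A prescribed residual is therefore reached with work polynomial in $\ln(2+L_g)$. No bound on the variation of a Jacobian is involved.

**Example 5.5** [Networks and games]
With scalar blocks, $(GE)$ includes the equations $Mx+q+g(x)=0$ of nonlinear resistive networks [17]. When $M\in P_*(\kappa)$ and a solution bound is known, the deterministic version of Theorem 4.6 applies to arbitrary maximal monotone characteristics, including those with jumps.

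For larger blocks, let player $j$ minimize

$$\phi_j(x_j)+x_j^T\Big(\tfrac12M_{jj}x_j+\sum_{i\ne j}M_{ji}x_i+q_j\Big)$$

over a convex body $X_j$, where $\phi_j$ is convex and Lipschitz and $M_{jj}$ is symmetric. Suppose that $M$ is Cartesian $P_*(\kappa)$. Then each $M_{jj}$ is positive semidefinite, and the Nash equilibria are the solutions of $(GE)$ with $T_j$ equal to $\partial\phi_j$ plus the normal cone of $X_j$. Given the bounds in Condition 5.1, Theorem 5.2 needs only subgradients of the $\phi_j$ and separation oracles for the $X_j$.

**Example 5.6** [No reduction to a monotone problem by row scaling]
Take three scalar blocks and

$$M=\begin{pmatrix}1&3&0\\0&1&3\\3&0&1\end{pmatrix}.$$

All principal minors are positive, so $M\in P_*(\kappa)$ for some $\kappa$ [8]. Two eigenvalues have real part $-1/2$. Hence no positive row scaling makes $M$ monotone.

Let each $g_j$ be continuous, nondecreasing and zero near the origin. The variational inequality for $F(x)=Mx+g(x)$ on $[-1,1]^3$ has the unique solution $0$. For $x=(t,-t,0)$ with small $t>0$, we have $x^TF(x)=-t^2<0$, so the Minty condition of [1] fails. The $g_j$ need not be differentiable or Lipschitz, so the smoothness assumptions of [7, 9, 15] can fail as well. Theorem 5.2 applies to every such choice.

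## References

[1] I. Anagnostides, G. Farina, T. Sandholm, and B.H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.

[2] S. Chubanov. A polynomial projection algorithm for linear feasibility problems. *Mathematical Programming*, 153:687–713, 2015.

[3] R.W. Cottle, J.-S. Pang, and V. Venkateswaran. Sufficient matrices and the linear complementarity problem. *Linear Algebra and Its Applications*, 114/115:231–249, 1989.

[4] M. E.-Nagy and L.A. Végh. Handicap reduction for linear complementarity problems. arXiv:2605.10701, 2026.

[5] Y.M. Ermoliev, V.I. Norkin, and R.J.-B. Wets. The minimization of semicontinuous functions: mollifier subgradients. *SIAM Journal on Control and Optimization*, 33:149–167, 1995.

[6] D.S. Hochbaum and J.G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37:843–862, 1990.

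[7] B. Jansen, C. Roos, T. Terlaky, and A. Yoshise. Polynomiality of primal-dual affine scaling algorithms for nonlinear complementarity problems. *Mathematical Programming*, 78:315–345, 1997.

[8] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Lecture Notes in Computer Science 538. Springer, Berlin, 1991.

[9] G. Lešaja. Long-step homogeneous interior-point algorithm for the $P_*$-nonlinear complementarity problems. *Yugoslav Journal of Operations Research*, 12:17–48, 2002.

[10] Z. Luo and N. Xiu. Path-following interior point algorithms for the Cartesian $P_*(\kappa)$-LCP over symmetric cones. *Science in China Series A*, 52:1769–1784, 2009.

[11] H. Ma, L.A. Végh, and A. Vladu. Newton steps are faster for linear complementarity problems. arXiv:2611.07815, 2026.

[12] G.J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

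[13] A. Nemirovski, S. Onn, and U.G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35:52–78, 2010.

[14] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia, 1994.

[15] J. Peng, C. Roos, T. Terlaky, and A. Yoshise. Self-regular proximities and new search directions for nonlinear $P_*(\kappa)$ complementarity problems. Technical report, University of Tsukuba, 2001.

[16] R.T. Rockafellar. On the maximality of sums of nonlinear monotone operators. *Transactions of the American Mathematical Society*, 149:75–88, 1970.

[17] I.W. Sandberg and A.N. Willson, Jr. Some theorems on properties of DC equations of nonlinear networks. *Bell System Technical Journal*, 48:1–34, 1969.

[18] J. Zhu. A path following algorithm for a class of convex programming problems. *Zeitschrift für Operations Research*, 36:359–377, 1992.
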